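# Near-Optimal Wiresizing of Multisource RC Trees under the Exact 50% Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete wiresizing for multisource RC trees when delay is the exact 50% crossing time of the step response. Drivers are linear resistors, and the objective is the maximum delay over all source–sink pairs. For nets in which every leaf other than the active source is a sink, we give a deterministic $(1+\varepsilon)$-approximation algorithm that respects a cost budget exactly. For fixed $\varepsilon$ and bit length, its running time is linear in the number of segments and polylogarithmic in the wire length, however many sources there are. If some leaves are only sources, the algorithm meets any feasible deadline at no more than optimal cost, up to errors $\varepsilon$ in time and voltage. For a fixed number of sources, the dependence on the accuracy is $2^{O(\log^3(1/\varepsilon))}$, up to a factor subpolynomial in the wire length. Under the Exponential Time Hypothesis this is optimal for general element values, already for one source and two choices per wire.

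**Key Words and Phrases:** Approximation scheme, fidelity, multisource net, RC tree, step response, variable segment-division, wiresizing

## 1. INTRODUCTION

A wiresizing solution is judged by the time at which its simulated waveforms cross the switching threshold. Earlier work approaches this objective in two ways.

The first is to optimize a substitute with a guarantee. Under the Elmore [1948] delay, Cong and Leung [1995] minimized a weighted sum of sink delays, Sapatnekar [1994] treated the maximum delay, and Lillis et al. [1996] gave a dynamic program for discrete widths. Hu et al. [2009] obtained a fully polynomial approximation scheme for the related buffer insertion problem. For nets with several sources, Cong and He [1996] studied weighted Elmore delay, and Lillis and Cheng [1999] studied worst-pair delay with repeaters. Vandenberghe et al. [1998] optimized another substitute, the dominant time constant.

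The second is to use a more accurate model within a heuristic. Examples are moment fitting [Menezes et al. 1994], sensitivity-based sizing [Xue et al. 1996], and dynamic programming with reduced-order models [Alpert et al. 1999]. These methods do not bound the distance from the true optimum.

The evidence connecting the two approaches is experimental. Following Boese et al. [1993], Cong and He [1996] ranked random solutions by Elmore delay and by SPICE delay, and found close agreement. They also left open the minimization of maximum delay for multisource nets with discrete widths. Such agreement cannot be guaranteed: Section 2.3 gives an Elmore-optimal solution that is 44% slower than the best one.

In this paper we minimize the exact maximum delay to any prescribed accuracy, for nets whose non-driving leaves are all sinks (Theorem 4). To our knowledge, no approximation scheme for this objective was known even for one source. For a fixed number of sources and general element values, we also determine the optimal dependence on the accuracy, assuming the Exponential Time Hypothesis (Theorem 5).

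Three properties of RC trees make this possible.

- A waveform may have as many poles as the tree has nodes, but $O(\log^2(1/\varepsilon))$ real-frequency samples suffice to test it against a deadline.
- When all non-driving leaves are sinks, the waveforms cannot stall at the threshold near the maximum delay. Small voltage errors therefore cause small delay errors.
- However many sources there are, those meeting the deadline produce only $\mathrm{poly}(1/\varepsilon)$ distinguishable waveforms at a sink.

Section 2 formulates the problem, and Section 3 states these properties. Section 4 gives the algorithm, Section 5 the lower bound, and Section 6 some open problems. The longer proofs are in the Appendix.

## 2. PROBLEM FORMULATION

### 2.1 Exact-Delay Multisource Wiresizing Problem

We use the terminology of Cong and He [1996]. A *multisource interconnect tree* (MSIT) has $m$ segments. Each segment is a chain of identical *unisegments*, and there are $n\ge4$ unisegments in all. The ends of unisegments are the *nodes*.

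Each unisegment independently takes one of at most $r$ *choices* listed for its segment. A choice specifies a positive resistance, a positive capacitance split equally between the two ends, and a nonnegative integer cost, such as area. This covers arbitrary width sets, layers, fringing capacitance and variable segment-division. A *solution* $\mathcal W$ makes one choice per unisegment, and its cost is the sum of their costs.

Some segment ends, including all leaves, are *pins*. A pin has a fixed capacitance and is a source, a sink, or both. There are $k\ge1$ sources and at least one sink. When source $i$ is active, a unit step is applied to it through a resistor $R_i>0$. The other driver resistors are disconnected, and all capacitors start discharged. Every input number is rational and has at most $B$ bits.

Let $v^{ij}(t)$ be the voltage at node $j$ when $i$ is active. The *delay* of a solution is
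$$t(\mathcal W)=\max_{i\text{ source},\ j\text{ sink}}\ \min\{t: v^{ij}(t)\ge 1/2\}.$$

*Formulation 1.* Given an MSIT, minimize $t(\mathcal W)$ subject to an optional cost budget, or minimize the cost subject to a deadline $t(\mathcal W)\le T$.

*Definition 1.* An MSIT is *fully loaded* if, for every source $i$, each leaf other than $i$ is a sink.

Every single-source net is fully loaded. So is every bus whose pins can all receive.

### 2.2 Attenuation Formulation

Fix a solution. Let $Y_v(s)$ be the admittance of the undriven tree at node $v$. For adjacent nodes $u,v$ joined by resistance $R_{uv}$, let $Y_{uv}(s)$ be the admittance at $v$ after that resistor is removed. Write $\psi_{a\to b}$ for the sum of $\log(1+R_{uv}Y_{uv})$ over the steps $(u,v)$ of the path from $a$ to $b$.

By voltage division, the transfer function from source $i$ to node $j$ is $H^{ij}=e^{-\psi^{ij}}$, where the *attenuation* is
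$$\psi^{ij}=\log(1+R_iY_i)+\psi_{i\to j}.\tag{1}$$

Call $f\ge0$ *tame* if, for $s>0$, $f(s)$ is nondecreasing and $f(s)/s$ is nonincreasing. Resistors and capacitors have tame admittances, and series and parallel connections preserve tameness. For tame $f$ and tame $g>0$,
$$\log\Big(1+\frac{f(s)}{g(s)}\Big)\le\Omega\,\log\Big(1+\frac{f(1)}{g(1)}\Big)\qquad(1/\Omega\le s\le\Omega).\tag{2}$$

The next lemma is the tree form of a classical fact about one-dimensional hitting times; see Yamazato [1990].

**Lemma 1.** *Let $\lambda$ be the smallest decay rate of the circuit when source $i$ is active. For every node $j$ there is a bounded function $\xi\ge0$ such that*
$$\psi^{ij}(s)=\int_\lambda^\infty\frac{s\,\xi(x)}{x(x+s)}\,dx=\int_0^\infty(1-e^{-sy})\nu(y)\,dy,\qquad \nu(y)=\int_\lambda^\infty e^{-xy}\xi(x)\,dx.$$
*Thus $v^{ij}$ is the distribution function of an infinitely divisible variable $X\ge0$ with Lévy density $\nu$. At every time, voltages are nonincreasing along paths leading away from $i$.*

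The Elmore delay is the mean of $X$, and the exact delay is its median. Since $H^{ij}(s)=\mathbb E e^{-sX}$,
$$v^{ij}(1)\ge1/2\quad\Longrightarrow\quad\psi^{ij}(1)\le1+\log2<2.\tag{3}$$

### 2.3 A Limit on the Fidelity of the Elmore Delay

Let a driver of negligible resistance feed two branches, with budget $M$. The first branch is one RC stage of time constant $1+\delta$, which can be reduced to $1/2$ at cost $M$. The second is a chain of $M$ stages whose capacitances decrease so quickly that mutual loading is negligible. Each stage has time constant $1/M$, which can be halved at cost 1.

The Elmore optimum spends the budget on the first branch. By the law of large numbers, its exact delay tends to 1 as $M\to\infty$. Spending the budget on the chain gives exact delay tending to $(1+\delta)\log 2$. As $\delta\to0$, the ratio approaches $1/\log2>1.44$.

## 3. PROPERTIES OF MSIT WAVEFORMS

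Except in Theorem 2, time is scaled so that the deadline is 1. For a positive integer $L$, put
$$\Omega=e^{8L},\qquad s_l=e^{l/L}\quad(l\in\mathbb Z,\ |l|\le8L^2),\qquad d=16L^2+1.$$
We identify a function of $s$ with the vector of its $d$ values at the points $s_l$. The norm $\|\cdot\|$ is the maximum norm.

***Sampling Property.***

**Theorem 1.** *For $0<\varepsilon\le1/2$, there are $L=O(\log(1/\varepsilon))$ and a test on vectors $p\in\mathbb R^d$ with the following property. Let $\psi$ be the attenuation of a step response $v$ in any RC tree, and let $\|p-\psi\|\le1/\Omega$.*

1. *If $v(1)\ge1/2$, the test accepts $p$.*
2. *If the test accepts $p$, then $v(1+\varepsilon)\ge1/2-\varepsilon$.*

*On vectors of norm $O(\Omega)$, the test takes $\mathrm{poly}(1/\varepsilon)$ time.*

Sampling at several frequencies is familiar from multipoint moment matching [Chiprout and Nakhla 1995]. Our proof uses sinc interpolation [Stenger 1993] to obtain a bound independent of the circuit.

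***No-Plateau Property.***

**Theorem 2.** *Let the MSIT be fully loaded, and let $0<\varepsilon\le1/2$. If a solution $\mathcal W$ has $v^{ij}(T)\ge1/2-\varepsilon^2/100$ for all source–sink pairs, then $t(\mathcal W)\le(1+\varepsilon)T$.*

***Few-Waveform Property.***

**Theorem 3.** *Fix a solution, a node $j$, and $0<\eta<1$. The sources $i$ with $\psi^{ij}(1)\le2$ can be partitioned into $(\Omega/\eta)^{O(1)}$ classes such that $\|\psi^{ij}-\psi^{i'j}\|\le\eta$ within each class.*

The reason is reciprocity. A branch whose capacitance noticeably reshapes a signal on its way to $j$ must draw a noticeable share of a current injected at $j$. Only a few disjoint branches can do so.

***Decomposition of the Attenuation.*** Consider the subtree spanned by the sources and the subtree spanned by the sinks. If they meet, let $o$ be a segment end in both. Otherwise, let $o$ be the node of the first that is nearest to the second. In either case, each source has a path through $o$ to some sink, and each sink has a path through $o$ from some source.

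Root the tree at $o$. Define the *potentials* $U_v=\psi_{v\to o}$ and $D_v=\psi_{o\to v}$, and put $p_i=\psi^{io}$. Equations (1)–(3) give the following.

**Lemma 2.** *If $x$ is the lowest common ancestor of source $i$ and sink $j$, then*
$$\psi^{ij}=p_i-U_x-D_x+D_j.\tag{4}$$
*If $t(\mathcal W)\le1$, the following vectors have norm at most $2\Omega$: every $p_i$, every $U_v$ with a source at or below $v$, and every $D_v$ with a sink at or below $v$.*

Thus a signal can carry one label, $p_i$, all the way up the tree, and another, $p_i-U_x-D_x$, all the way down. It needs to be rounded only twice, whatever the length of its path.

## 4. WIRESIZING ALGORITHM

**Theorem 4.** *Let $0<\varepsilon\le1/2$, $\ell=\log(1/\varepsilon)$, and $\kappa=\min\{k,\varepsilon^{-c}\}$, where $c$ is an absolute constant. Each of the following tasks can be performed deterministically in time*
$$m\,r\,B^{O(1)}\,(\log n)^{O(\ell^2)}\,2^{O(\kappa\ell^3)}.\tag{5}$$

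*(a) For any MSIT and deadline $T$, either report correctly that no solution has delay at most $T$, or return a solution with $v^{ij}((1+\varepsilon)T)\ge1/2-\varepsilon$ for all source–sink pairs. It costs no more than any solution of delay at most $T$.*

*(b) For a fully loaded MSIT, do the same with the stronger guarantee $t(\mathcal W)\le(1+\varepsilon)T$.*

*(c) For a fully loaded MSIT and an attainable budget, return a solution within the budget whose delay is at most $1+\varepsilon$ times the minimum for that budget.*

The solution is returned in a compressed form that can be expanded in $O(n)$ steps. We now describe the algorithm for (a), with $T=1$ and $L$ as in Theorem 1.

### 4.1 Decomposition into Blocks

Attach to each pin one pendant resistor, or *stub*, for each of its roles. A source stub has resistance $R_i$, and a sink stub has resistance 1. The free ends have no capacitance, so no admittance changes. Regard the free ends as the sources and sinks. Assign the fixed capacitance of a pin to the upper end of one of its stubs.

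A *block* with *top* $a$ and *bottom* $b$ consists of some of the branches below $a$, one of which contains $b\neq a$, with everything below $b$ removed. Two blocks $K_1,K_2$ can be merged in two ways.

- In a *series* merge, the bottom of $K_1$ is the top of $K_2$ and has no other incident edges. The result has the top of $K_1$ and the bottom of $K_2$.
- In a *parallel* merge, they share their top and the bottom of $K_2$ is a leaf. The result has the terminals of $K_1$.

A rooted tree with $N$ edges can be assembled from its edges by a hierarchy of such merges of height $O(\log N)$, computable in linear time. This is the top tree construction of Bille et al. [2015], with a leaf designated as the bottom of each cluster that has no lower boundary.

Apply it to the tree of segments and stubs, and then split each segment recursively into nearly equal halves. The hierarchy has $h=O(\log n)$ levels. The pieces of one segment have $O(\log n)$ different lengths, so there are only $O(m\log n)$ different *types* of block.

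### 4.2 Rounded Evaluation

At real $s>0$, a block is exactly equivalent to a $\pi$-network with shunt admittances $y_a,y_b$ and series impedance $Z$. With a load $y$ at the bottom, its input admittance and attenuation are
$$A^\downarrow(y)=y_a+\frac{y_b+y}{1+Z(y_b+y)},\qquad \psi^\downarrow(y)=\log\big(1+Z(y_b+y)\big).$$
Define $A^\uparrow$ and $\psi^\uparrow$ symmetrically. A solution is evaluated in three passes, at each sample point. Indices 1 and 2 refer to the two merged blocks.

1. *Networks, bottom-up.* For a series merge put $y=y_b^{(1)}+y_a^{(2)}$. Then
$$Z=Z_1+Z_2+Z_1Z_2y,\qquad y_a=y_a^{(1)}+Z_2y/Z,\qquad y_b=y_b^{(2)}+Z_1y/Z.$$
For a parallel merge, add $A_2^\downarrow(0)$ to the top shunt of $K_1$.

2. *Outside admittances, top-down.* Let $\alpha,\beta$ be the admittances attached outside a block at its top and bottom. Both are zero for the whole tree. For the children, $(\alpha_1,\beta_1,\alpha_2,\beta_2)$ equals
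$$\big(\alpha,\ A_2^\downarrow(\beta),\ A_1^\uparrow(\alpha),\ \beta\big)\ \text{ in series},\qquad\big(\alpha+A_2^\downarrow(0),\ \beta,\ \alpha+A_1^\downarrow(\beta),\ 0\big)\ \text{ in parallel}.$$

3. *Potentials of the top node, top-down.* These are zero for the whole tree. Children inherit them, except that the lower block of a series merge receives $U+\psi_1^\uparrow(\alpha_1)$ and $D+\psi_1^\downarrow(\beta_1)$. At a source stub, $p_i=U+\psi^\uparrow(\alpha)$. A block keeps $U$ only if a source lies in it or below its bottom, and keeps $D$ only if a sink does.

We round after every step, using a fixed deterministic rule. In passes 1 and 2, a nonzero value moves by a factor at most $e^{\delta}$ to an integer power of $e^\delta$. In pass 3, a value moves by at most $\delta$ to a multiple of $\delta$. These tolerances leave room for finite-precision arithmetic. Hats denote computed values.

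Rounding over a shallow decomposition is a known technique; see Lampis [2014]. Here the formulas contain products and quotients, so one must show that errors add, rather than multiply, from level to level. Let $\eta$ be the largest power of two not exceeding $1/(20\Omega)$.

**Lemma 3.** *There is a rational $\delta=\Theta(\eta/(h\Omega))$ such that, for every solution, each computed vector $\hat U$, $\hat D$ or $\hat p_i$ of norm at most $4\Omega$ is within $\eta$ of its true value.*

### 4.3 Signal Labels

A *label* is a vector in $(\eta\mathbb Z)^d$ of norm at most $3\Omega$. Each block has four sets of at most $\kappa$ labels. The upward sets $P^{\rm in},P^{\rm out}$ describe signals entering at its bottom and leaving at its top. The downward sets $Q^{\rm in},Q^{\rm out}$ describe signals entering at its top and leaving at its bottom.

An upward set with no source behind it is empty. A downward set with no sink ahead of it is omitted, together with the rules for it. The rules are as follows.

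- **Unisegment.** $P^{\rm out}=P^{\rm in}$ and $Q^{\rm out}=Q^{\rm in}$.
- **Source stub.** $P^{\rm out}$ contains a label within $3\eta$ of $\hat p_i$.
- **Sink stub.** The test of Theorem 1 accepts $q+\hat D$ for every $q\in Q^{\rm in}$.
- **Series merge.** The corresponding sets at the middle node agree. The sets at the two outer terminals are those of the parent.
- **Parallel merge.** The parent $K$ has the bottom sets of $K_1$, and $P^{\rm out}(K)=P^{\rm out}(K_1)\cup P^{\rm out}(K_2)$. The set $Q^{\rm in}(K_1)$ contains $Q^{\rm in}(K)$. For each $p\in P^{\rm out}(K_2)$, it also contains a label within $6\eta$ of $p-\hat U-\hat D$, where the potentials are those of $K$. The last two conditions also hold with $K_1,K_2$ exchanged.

### 4.4 The Dynamic Program

A *record* for a block lists its rounded values and its label sets. A *certificate* for a solution gives each block a record, so that all equations of Section 4.2 and all rules of Section 4.3 hold. We also require that the stored potentials have norm at most $3\Omega$ and that no label enters the whole tree.

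***Optimality.***

**Lemma 4.** *Every solution of delay at most 1 has a certificate. Every solution with a certificate satisfies $v^{ij}(1+\varepsilon)\ge1/2-\varepsilon$ for all source–sink pairs.*

***Complexity.***

**Lemma 5.** *The certificates of solutions of delay at most 1 use records from an explicitly enumerable set of size $B^{O(1)}(\log n)^{O(L^2)}2^{O(\kappa L^3)}$.*

For each block type and each record in this set, the algorithm computes the least cost of choices inside the block that are consistent with the record. Every constraint involves one edge, or one block and its two children. Each table is therefore obtained by enumerating the choices for an edge, or pairs of child records. Finally, the algorithm selects a cheapest valid record for the whole tree and reports failure if there is none.

*Proof of Theorem 4.* Lemmas 4 and 5 give (a), since there are $O(m\log n)$ tables. The minimizing entries form the compressed solution.

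For (b), run (a) with accuracy $\varepsilon^2/900$. Then apply Theorem 2 at time $(1+\varepsilon^2/900)T$ with accuracy $\varepsilon/3$.

For (c), all delays lie in a range $2^{\pm O(B+\log n)}$. Indeed, by Markov's inequality the median is at most twice the Elmore delay. Conversely, source $i$ delivers charge at most $t/R_i$ by time $t$, and every node has capacitance at least $2^{-O(B)}$. Run (b) with accuracy $\varepsilon/3$ for deadlines of ratio $1+\varepsilon/3$ spanning this range, and keep the first output within the budget. Its delay is at most $(1+\varepsilon/3)^2\le1+\varepsilon$ times the optimum. The extra factors are absorbed in (5), after enlarging $c$. ∎

## 5. OPTIMALITY OF THE DEPENDENCE ON ACCURACY

Since $\ell^2\log\log n\le\ell^3+(\log\log n)^3$, for fixed $k$ the bound (5) is at most
$$2^{O(\log^3(1/\varepsilon))}\cdot m\,r\,B^{O(1)}n^{o(1)}.$$

The Exponential Time Hypothesis (ETH) states that 3-SAT requires time exponential in the number of variables. It implies that there is no $2^{o(N)}$ algorithm when $N$ counts both variables and clauses [Impagliazzo et al. 2001].

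**Theorem 5.** *Under ETH, no algorithm finds a solution of delay at most $1+\varepsilon$ times the minimum in time $2^{o(\log^3(1/\varepsilon))}(nB)^{O(1)}$. This holds for single-source nets with no budget and at most two choices per unisegment, where element values may be arbitrary positive rationals.*

In particular, ETH excludes a fully polynomial approximation scheme. The proof stores $\Theta(\log^3(1/\varepsilon))$ bits in one waveform. It uses $\Theta(\log(1/\varepsilon))$ time scales, that many measurements per scale, and that many bits per measurement.

## 6. CONCLUSIONS AND FUTURE WORK

The exact maximum delay of a fully loaded RC tree can be minimized to any fixed accuracy in nearly linear time, with discrete widths and any number of sources. The result concerns worst-case complexity. The constants are large, and we have not implemented the algorithm.

Several questions remain. With unboundedly many sources, our dependence on the accuracy is $2^{\mathrm{poly}(1/\varepsilon)}$, which Theorem 5 does not match. The lower bound uses widely varying element values, so a fixed technology may admit faster algorithms. We also have not treated weighted average delay, nonlinear drivers, inductance or coupling.

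## APPENDIX

### Proof of Lemma 1

Let $C$ be the positive diagonal capacitance matrix. Let $G$ be the conductance matrix, including the active driver; it is positive definite. Then $H^{ij}=[(G+sC)^{-1}]_{ji}/R_i$.

In a tree, the relevant cofactor is the product of the conductances on the path from $i$ to $j$, times the principal minor on the nodes off that path. Since $H^{ij}(0)=1$,
$$H^{ij}(s)=\prod_l\frac{1+s/\mu_l}{1+s/\lambda_l}.$$
Here $\lambda=\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $C^{-1/2}GC^{-1/2}$. The $\mu_l$ are those of a principal submatrix, in increasing order and padded with $+\infty$. Cauchy interlacing gives $\lambda_l\le\mu_l$.

Let $\xi(x)$ count the intervals $[\lambda_l,\mu_l)$ containing $x$. Both integral formulas follow by direct integration, and the second is a Lévy–Khintchine representation.

The transfer function across one edge is itself that of a driven RC tree. Crossing an edge therefore convolves the waveform with a probability law on $[0,\infty)$, which proves the last assertion. ∎

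### Proof of Theorem 1

The test first rejects if the coordinate of $p$ at $s=1$ exceeds $5/2$. By (3), this is consistent with assertion 1. We may now assume $\psi(1)\le3$.

For $x>0$ and $|\arg s|\le3\pi/4$, we have $|x+s|\ge(x+|s|)/3$. Lemma 1 gives
$$|\psi(s)|\le3\psi(|s|)\le9\max(1,|s|).\tag{6}$$
Hence $g(z)=\psi(e^z)e^z/(1+e^z)^3$ is analytic on the strip $|\operatorname{Im}z|\le3\pi/4$, and is $O(e^{-|\operatorname{Re}z|})$ there. With $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, the residue theorem gives
$$g(z)-\sum_{l\in\mathbb Z}g(l/L)\operatorname{sinc}(Lz-l)=\frac{\sin\pi Lz}{2\pi\mathrm i}\oint\frac{g(w)\,dw}{(w-z)\sin\pi Lw},$$
where the integral runs along the boundary of the strip.

On $\operatorname{Im}z=\pi/2$, the right side is $O(e^{-\pi^2L/4})=O(e^{-2L})$, and each sinc factor has modulus at most $e^{5L}/L$. Dropping the terms with $|l|>8L^2$ changes the sum by $O(e^{-3L})$. So does replacing the remaining samples of $\psi$ by the coordinates of $p$.

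Thus $p$ determines $\psi(\mathrm i\omega)$ within $O(e^{-L})$ for $e^{-L/2}\le\omega\le e^{L/2}$. Since $|H(\mathrm i\omega)|\le1$, it determines $H(\mathrm i\omega)$ to the same order.

Let $\phi$ equal 1 on $[0,1]$, vanish outside $[-\varepsilon,1+\varepsilon]$, and be linear on the two remaining intervals. Its transform $\hat\phi(\omega)=\int\phi(t)e^{\mathrm i\omega t}dt$ has modulus at most $\min\{2,4/(\varepsilon\omega^2)\}$. Moreover,
$$v(1)\le\mathbb E\phi(X)=\frac1\pi\operatorname{Re}\int_0^\infty\hat\phi(\omega)H(\mathrm i\omega)\,d\omega\le v(1+\varepsilon).$$

Restricting the integral to $[e^{-L/2},e^{L/2}]$ costs $O(e^{-L/2}/\varepsilon)$. On that interval, (6) and Cauchy's estimate bound the derivative of the integrand by $e^{O(L)}$. A Riemann sum with $e^{O(L)}$ terms, using the approximate values of $H$, therefore estimates $\mathbb E\phi(X)$ within $O(e^{-L/2}/\varepsilon)$.

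For $L=4\log(1/\varepsilon)+O(1)$, this error is at most $\varepsilon/2$, including arithmetic error. Accept when the estimate is at least $1/2-\varepsilon/2$. ∎

### Proof of Theorem 2

Scale $T$ to 1 and fix a source $i$. Every node lies on a path from $i$ to a sink, so all voltages at time 1 are at least $0.49$. The vector of deficits $1-v(1)$ equals $\exp(-C^{-1}G)\mathbf 1$. This matrix is nonnegative, and its row sums are at most $0.51$. Hence $e^{-\lambda}\le0.51$, so $\lambda\ge1/2$.

Fix a sink, with response $v$, variable $X$ and Lévy density $\nu$. By Lemma 1, $\nu$ is nonincreasing and $\int_z^\infty\nu\le2\nu(z)$.

We use the Poincaré inequality for infinitely divisible laws without Gaussian part [Chen 1985]: for bounded Lipschitz $g$,
$$\operatorname{Var}g(X)\le\mathbb E\int\big(g(X+y)-g(X)\big)^2\nu(y)\,dy.\tag{7}$$
Let $g$ equal 1 up to time 1, equal 0 from time $1+\varepsilon$ on, and be linear in between. Put
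$$J=(1,1+\varepsilon],\qquad w(x)=\int_0^\infty\mathbf 1_J(x+y)\,y\,\nu(y)\,dy.$$

For $x<1+\varepsilon$, write $z=1+\varepsilon-x$ and $a=\min(z,\varepsilon)$. Then
$$w(x)=\int_{z-a}^zy\,\nu(y)\,dy\ge\nu(z)a^2/2.$$
The quantity $(g(x+y)-g(x))^2$ vanishes for $y\le z-a$. It is at most $y/\varepsilon$ for $z-a<y\le z$, and equals $a^2/\varepsilon^2$ for $y>z$. Therefore
$$\int\big(g(x+y)-g(x)\big)^2\nu(y)\,dy\le\frac{w(x)}\varepsilon+\frac{2a^2\nu(z)}{\varepsilon^2}\le\frac{5w(x)}{\varepsilon^2}.$$
For $x\ge1+\varepsilon$ the left side is zero.

The identity $-H'=\psi'H$ and uniqueness of Laplace transforms give $\mathbb Ew(X)=\mathbb E[X\mathbf 1_J(X)]$. Also, $\operatorname{Var}g(X)\ge\Pr[g(X)=1]\Pr[g(X)=0]$. Thus (7) yields
$$v(1)\big(1-v(1+\varepsilon)\big)\le\frac{7.5}{\varepsilon^2}\big(v(1+\varepsilon)-v(1)\big).$$
If $v(1+\varepsilon)<1/2$, the left side exceeds $0.24$ and the right side is below $0.075$. This is a contradiction. ∎

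### Proof of Theorem 3

For this proof, root the tree at $j$ and take $s\in[1/\Omega,\Omega]$. Inject a unit current at $j$ into the undriven tree. Let $z_v$ be the voltage at $v$, and let $I_v$ be the current entering the subtree of $v$, with $I_j=1$. Put $\chi_v=\exp\psi_{v\to j}$. Reciprocity gives
$$z_v\chi_vY_v=1.\tag{8}$$

We consider only nodes on paths from $j$ to the sources in question. For these, $1\le\chi_v(1)\le e^2<8$. Let $\gamma$ be a sufficiently small constant multiple of $\eta/\Omega$, and call such a node *heavy* if $I_v(1)>\gamma$. Currents into disjoint subtrees sum to at most 1. Hence the heavy nodes are covered by at most $1/\gamma$ heavy paths starting at $j$.

*Step 1: the light part of a path acts as a resistor.* Fix a source $i$, and let $x$ be the last heavy node on the path from $j$ to $i$. Let $\rho_1,\dots,\rho_t$ be the resistances from $x$ outward, ending with $R_i$, and let $R$ be their sum.

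In a second experiment, drive the tree from source $i$ so that node $j$ has voltage 1. Each path node $v$ then has voltage $\chi_v$. If $J_a$ is the current in resistor $a$, then
$$e^{\psi^{ij}}=\chi_x+\sum_a\rho_aJ_a.\tag{9}$$

Let $v$ be the end of resistor $a$ nearer to $j$. Let $I$ be the current through that resistor in the first experiment, with $I=0$ for the driver. Then $Y_v=J_a/\chi_v+I/z_v$, so (8) gives $z_vJ_a=1-\chi_vI$.

At $s=1$, this number lies in $[1-8\gamma,1]$. Since $z_v\le z_x$, we get $J_a(1)\ge1/(2z_x(1))$, and (9) gives $R\le16z_x(1)$. Consequently $z_x(1)-z_v(1)\le\gamma R\le16\gamma z_x(1)$. With $J_0=1/z_x=\chi_xY_x$, it follows that $J_a(1)=e^{O(\gamma)}J_0(1)$ for all $a$.

Each of the ratios $J_0/J_1$ and $J_{a+1}/J_a$ ($a\ge1$) has the form $1+f/g$, where $f$ and $g$ are admittances of parts of the tree at a common node. Apply (2) to each ratio and sum the logarithms. This gives $J_a(s)=e^{O(\Omega\gamma)}J_0(s)$. By (9),
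$$\psi^{ij}=\log\chi_x+\log(1+RY_x)+O(\Omega\gamma),\qquad RY_x(1)\le16.\tag{10}$$

*Step 2: the heavy paths have few pieces.* Along a heavy path, $\log\chi_v(1)$ increases within $[0,2]$ and $\log I_v(1)$ decreases within $[\log\gamma,0]$. Partition its nodes into $O(\gamma^{-1}\log(1/\gamma))$ consecutive pieces on which both vary by at most $\gamma$.

Consecutive ratios of $\chi$ and of $1/I$ again have the form $1+f/g$. By (2), $\chi_v(s)$ and $I_v(s)$ vary by a factor at most $e^{\Omega\gamma}$ on each piece.

Let $b$ be the last node of the piece containing $x$, and let $\rho$ be the resistance from $x$ to $b$. Then $z_x=e^{O(\Omega\gamma)}(z_b+\rho I_b)$. With the tame admittance $A=I_b/z_b$, equation (8) gives $Y_x=e^{O(\Omega\gamma)}Y_b/(1+\rho A)$. Substituting in (10),
$$\psi^{ij}(s)=\log\chi_b(s)+\log\left(1+\frac{\theta\,Y_b(s)/Y_b(1)}{1-\mu+\mu A(s)/A(1)}\right)+O(\Omega\gamma),$$
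where $\theta=RY_x(1)\in[0,16]$ and $\mu=\rho A(1)/(1+\rho A(1))\in[0,1]$.

Both normalized admittances lie in $[1/\Omega,\Omega]$. The explicit terms are therefore $\Omega^{O(1)}$-Lipschitz in $(\theta,\mu)$. Classify the sources by their piece and by the cell containing $(\theta,\mu)$ in a grid of mesh $\eta/\Omega^{O(1)}$. ∎

### Proof of Lemma 3

Write $x\approx_tx'$ if $e^{-t}x\le x'\le e^tx$. The input admittance of a $\pi$-network is nondecreasing and homogeneous of degree one in $(y_a,1/Z,y_b,y)$. Changing all four arguments by factors within $e^{\pm t}$ therefore changes it by a factor within $e^{\pm t}$. The attenuation changes by a factor within $e^{\pm2t}$, because $\log(1+cx)\le c\log(1+x)$ for $c\ge1$.

We claim that for a block with $h'$ levels, in either direction and for every $t\ge h'\delta$,
$$\hat y\approx_ty\quad\Longrightarrow\quad\hat A(\hat y)\approx_tA(y)\ \text{ and }\ \hat\psi(\hat y)\approx_{2t}\psi(y).\tag{11}$$

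Before its own rounding, the block satisfies (11) for all $t\ge(h'-1)\delta$. For an edge this follows from the first paragraph. In a series merge, the admittance maps compose and the attenuations add. In a parallel merge, $A_2^\downarrow(0)$ is added to the input admittance or to the load. Each operation preserves (11) with the same $t$.

To account for the rounding, choose $y'$ with $\hat y\approx_\delta y'\approx_{t-\delta}y$. Compare the rounded network at load $\hat y$ with the unrounded network at load $y'$, using the first paragraph. This proves the claim by induction.

A top-down induction now shows that all outside admittances are correct within $e^{\pm2h\delta}$. Each attenuation used in pass 3 is therefore correct within $e^{\pm4h\delta}$. Every computed potential, and every $\hat p_i$, is a sum of at most $h$ such nonnegative terms, with at most $h$ additive roundings. If its norm is at most $4\Omega$, its error is $O(h\delta\Omega)$. ∎

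### Proof of Lemma 4

The three passes have no cyclic dependencies. Hence the numerical entries of any certificate are exactly those produced by the rounded evaluation, and Lemma 3 applies.

*A certificate implies the voltage bound.* Fix a source $i$ and a sink $j$, with lowest common ancestor $x$. The source stub emits a label within $4\eta$ of $p_i$. The rules carry it unchanged to the parallel merge at $x$ that joins the branches toward $i$ and $j$.

That merge supplies a label within $12\eta$ of $p_i-U_x-D_x$, which is carried unchanged to the sink stub. The sink stub has zero attenuation. By (4), the test accepts a vector within $13\eta\le1/\Omega$ of $\psi^{ij}$. Apply Theorem 1.

*Delay at most 1 implies a certificate.* By Lemma 2 and the error estimates in the preceding proof, the computed potentials and the $\hat p_i$ have norm at most $3\Omega$. Choose $c$ so that $\varepsilon^{-c}$ bounds the number of classes in Theorem 3.

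Apply that theorem at $o$. Give each class a label within $2\eta$ of $p_i$ for all its members. Let each upward set consist of the labels of the sources behind it. These sets have size at most $\kappa$ and satisfy their rules.

Construct the downward sets in the direction of signal flow, copying them as the rules prescribe. At a parallel merge at $x$, examine the labels $p$ of the opposite branch one at a time. If the rule for $p$ is not yet satisfied, choose a source $i$ of that branch with label $p$, and add a label nearest to
$$w=p_i-U_x-D_x.$$
The target $p-\hat U-\hat D$ is within $4\eta$ of $w$, so the rule now holds.

Every earlier label in the set was more than $6\eta$ from this target, and is within $\eta/2$ of its own vector $w'$. Hence $\|w-w'\|>\eta$. Now let $j$ be any sink ahead of the set. By (4), its vectors $w$ have the form $\psi^{ij}-D_j$. They come from different classes of Theorem 3 at $j$, so there are at most $\kappa$ of them.

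Finally, each vector tested at a sink $j$ is within $2\eta$ of some $\psi^{ij}$. By Theorem 1 it is accepted. ∎

### Proof of Lemma 5

The functions $\alpha$ and $\beta$ are tame. We show that $y_a$ is tame; the same argument applies to $y_b$. With both terminals held at voltage 1, $y_a$ is the current entering at $a$. It is nondecreasing in $s$, because internal voltages decrease with $s$. With $a$ at 1 and $b$ at 0, we have $y_a=s\sum_vC_vV_v(s)$, summed over the capacitors of the block. Thus $y_a/s$ is nonincreasing.

Each of these four functions is either zero or includes the contribution of a capacitor at or adjacent to the terminal. In the latter case its value at $s=1$ lies within $2^{\pm O(B+\log n)}$.

Let $R$ be the resistance of the path between the terminals. The merge formulas give $Z\ge R$. Grounding one terminal gives $y_b+1/Z\ge1/R$, and likewise $y_a+1/Z\ge1/R$. Thus $\log(Z/R)$ is at most the attenuation of the block in either direction. A source or sink lies at or below the bottom, so Lemma 2 gives $\log(Z/R)\le2\Omega$.

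Consequently, each of these five rounded vectors has $O((B+\log n+\Omega)/\delta)$ possibilities at $s=1$. Given that value, it has $O(\Omega/\delta)$ possibilities at each other sample. Each coordinate of a potential also has $O(\Omega/\delta)$ possibilities.

There are $(\Omega/\eta)^{O(d)}=2^{O(L^3)}$ labels, and hence $2^{O(\kappa L^3)}$ choices for the four sets. Since $\Omega/\delta=he^{O(L)}$ and $d=O(L^2)$, the bound follows. ∎

### Proof of Theorem 5

Let $q$ be a large integer. Put
$$T=2^{70q},\qquad\sigma_j=e^{j/q}\quad(1\le j\le q^2),$$
and let $M_j$ be an integer within 1 of $T^2/\sigma_j^2$. Let $f_j$ be the density of a sum of $M_j$ independent exponential variables of equal mean, scaled so that the sum has median $T$. Let $\mathcal G$ be the set of multiples of $2^{-80q}$ in $(0,2^{60q}]$. Define the matrix
$$K_{j\tau}=\int_0^\infty f_j(T-u)\,\frac{e^{-u/\tau}}\tau\,du\qquad(\tau\in\mathcal G).$$

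**Lemma 6.** *For large $q$ and all $y\in\mathbb R^{q^2}$, we have $\max_\tau|\sum_jy_jK_{j\tau}|\ge2^{-50q}\|y\|_2$.*

*Proof.* Let $\varphi$ be the standard normal density. The standardized gamma density of shape $M$ differs uniformly from $\varphi$ by $O(M^{-1/2})$, and its median is $O(M^{-1/2})$. Hence
$$f_j(T-u)=\varphi(u/\sigma_j)/\sigma_j+O(1/T)$$
uniformly in $u$. It follows that
$$K_{j\tau}=\frac{\Phi(\log\tau-j/q)}{\sqrt{\sigma_j\tau}}+O(1/T),\qquad\Phi(x)=e^{-x/2}\int_0^\infty\varphi(u)\exp(-ue^{-x})\,du.$$

We have $0\le\Phi(x)\le e^{-|x|/2}$, and $\Phi'$ is bounded. Direct integration shows that $|\hat\Phi(\omega)|$ is a constant multiple of $|\Gamma(\tfrac12-\mathrm i\omega)\Gamma(\tfrac14+\tfrac{\mathrm i\omega}2)|$. The gamma function has no zeros, so Stirling's formula gives $|\hat\Phi(\omega)|\ge c_1e^{-3|\omega|}$ for some $c_1>0$.

Put $y_j'=y_j/\sqrt{\sigma_j}$ and $\Psi(x)=\sum_jy_j'\Phi(x-j/q)$. Apply Plancherel's theorem and keep only $|\omega|\le\pi q$, where the functions $e^{\mathrm i\omega j/q}$ are orthogonal. This gives
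$$\int\Psi^2\ge c_1^2\,q\,e^{-6\pi q}\|y'\|_2^2.$$
The region $|x|>40q$ contributes at most $2q^2e^{-39q}\|y'\|_2^2$. So $|\Psi(x)|\ge e^{-10q}\|y'\|_2$ for some $|x|\le40q$.

Some $\tau\in\mathcal G$ has $|\log\tau-x|\le e^{-15q}$, and there $|\Psi(\log\tau)|\ge\frac12e^{-10q}\|y'\|_2$. Since $\tau\le2^{60q}$ and $\|y'\|_2\ge e^{-q/2}\|y\|_2$, the main term of $\sum_jy_jK_{j\tau}$ has modulus at least $2^{-46q}\|y\|_2$. The error term is $O(q2^{-70q})\|y\|_2$. ∎

Below, $O^*(\cdot)$ hides factors $2^{O(q)}$ that do not depend on a small parameter $\zeta$, chosen at the end.

*The equations.* Given a 3-SAT formula, introduce a binary variable for each literal and require complementary literals to sum to 1. For each clause, require its three literals and two new binary variables to sum to 3. Pad the system to $N=q^3$ variables and $N$ equations, with $N$ linear in the size of the formula.

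Pack the equations, $q$ at a time, as digits in base 8. No carries occur. This gives an equivalent system $Ax=b$, $x\in\{0,1\}^N$, with $q^2$ rows and integer entries in $[0,8^q)$.

By Lemma 6, $K$ has a right inverse of norm $O^*(1)$. For each column $A_u$, choose $z_u$ of norm $O^*(1)$ with $Kz_u=A_u$, and put $z_{N+1}=0$. Define
$$c_u=\beta\mathbf 1+z_u-z_{u+1},\qquad g=\beta K\mathbf 1.$$
The matrix $K$ is nonnegative, and by Lemma 6 each row has an entry at least $2^{-50q}$. We can therefore choose $\beta=O^*(1)$ so that all $c_{u\tau}\ge1$ and all $g_j>(N+2)8^q$. Put
$$a_u=K\sum_{u'\ge u}c_{u'}=(N-u+1)g+A_u,\qquad\pi_u=\sum_j(a_u)_j.$$

We build one net for each integer $w\in[0,N^2]$. Define
$$\Delta(x)=\sum_ux_ua_u-wg-b=\Big(\sum_u(N-u+1)x_u-w\Big)g+Ax-b.$$
If $Ax=b$, then $\Delta(x)=0$ for the appropriate $w$. Conversely, suppose $\|\Delta(x)\|<1$. The integer coefficient of $g$ must then vanish, and so $Ax=b$.

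*The net.* A trunk has nodes $0,\dots,N$. Node 0 is the source, with driver resistance 1. Unisegment $u$ joins $u-1$ to $u$. Its choice $x_u\in\{0,1\}$ has
$$\text{resistance }1+x_u,\qquad\text{capacitance }\zeta^3\big(1+(1-x_u)\pi_u\big).$$
All other unisegments have one choice. They form two kinds of branch.

- *Loads.* At each node $u\ge1$, for each $\tau\in\mathcal G$, attach a resistor leading to a capacitance $\zeta^2c_{u\tau}$, with time constant $\tau$.
- *Probes.* At node $N$ attach chains numbered $1,\dots,q^2$. At node 0 attach a chain numbered 0, and put $M_0=M_1$ and $f_0=f_1$. Chain $j$ has $M_j$ nodes. Its $l$th node has capacitance $\zeta^{4l}$ and is preceded by resistance $\theta_j\zeta^{-4l}$.

The constant $\theta_j$ will be within a factor $1+O^*(\zeta^2)$ of the mean of the exponential variables defining $f_j$. Every node except 0 is a sink. The branch wires have capacitances small enough to be included in the stated node capacitances, and to add at most $\zeta^4$ in total to the trunk.

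*The responses.* In a probe, the voltages satisfy
$$\theta_jv_l'=v_{l-1}-v_l-\zeta^4(v_l-v_{l+1}),$$
with the last term absent at the end. All voltages lie in $[0,1]$. So the output differs uniformly by at most $M_j\zeta^4$ from that of the ideal filter $(1+s\theta_j)^{-M_j}$ with the same input. Let $F_j$ be the step response of this filter. Then $F_j'=f_j+O^*(\zeta^2)$ on $[0,T]$.

Let $y_u$ be the total shunt admittance at trunk node $u$. Let $\bar R_u=1+u+\sum_{u'\le u}x_{u'}$ be the resistance from the voltage source to $u$. The trunk transfer functions satisfy
$$H_u=1-\sum_{u'}\bar R_{\min(u,u')}\,y_{u'}H_{u'}.$$
On the imaginary axis, all transfer functions have modulus at most 1. Hence $|y_u|=O^*(\zeta^2|s|)$, of which the probes contribute $O^*(\zeta^4|s|)$.

Replace each $H_{u'}$ on the right by 1, and omit the probes and branch wire capacitances from $y_{u'}$. The error is $O^*(\zeta^4(|s|+|s|^2))$. Multiply it by $(1+s\theta_j)^{-M_j}/s$ and invert the Fourier transform. Since $M_j\ge3$ and $1/\theta_j=O^*(1)$, the resulting voltage error is $O^*(\zeta^4)$.

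A load has admittance $\zeta^2c_{u\tau}s/(1+s\tau)$. The probe outputs $V_j$ at time $T$ are therefore
$$V_j=F_j(T)-\zeta^2\sum_u\bar R_u(Kc_u)_j+O^*(\zeta^3)\qquad(j\ge1),$$
$$V_0=F_0(T)-\zeta^2\sum_u(Kc_u)_1-\zeta^3f_1(T)\sum_u\big(1+(1-x_u)\pi_u\big)+O^*(\zeta^4).$$
In the first line, the explicit part depending on $x$ is $-\zeta^2\sum_ux_u(a_u)_j$. In the second it is $\zeta^3f_1(T)\sum_ux_u\pi_u$.

We have $f_j(T)\ge2^{-O(q)}$, and both $f_j$ and $f_j'$ are $O^*(1)$. Thus a relative change of $O^*(\zeta^2)$ in $\theta_j$ can move $F_j(T)$ from $1/2$ by any prescribed amount of order $O^*(\zeta^2)$. By bisection, choose the $\theta_j$, independently of $x$, so that
$$V_j=\frac12+\zeta^2\Big(\frac1{4q^2}-\Delta_j(x)\Big)+O^*(\zeta^3)\qquad(j\ge1),\tag{12}$$
$$V_0=\frac12+\zeta^3f_1(T)\Big(\frac1{4q^2}+\sum_j\Delta_j(x)\Big)+O^*(\zeta^4).\tag{13}$$

Take $\zeta=2^{-Cq}$ for a sufficiently large integer constant $C$, and put $\varepsilon=\zeta^4$. Rounding $c_{u\tau}$, $\pi_u$ and $\theta_j$ to rationals of $O(q)$ bits preserves (12) and (13). The net has size $2^{O(q)}$, bit lengths included, and can be constructed in time $2^{O(q)}$.

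*The gap.* Suppose $\Delta(x)=0$. By (12) and (13), all probe outputs exceed $1/2$ at time $T$, and so do all nodes upstream of them. Each load has Elmore delay at most $2^{60q}+1\le T/2$, so it meets the deadline by Markov's inequality. The delay is therefore at most $T$.

Conversely, suppose that $x$ has delay at most $(1+\varepsilon)T$. The ideal filter outputs have slope $O^*(1)$, so every $V_j\ge1/2-O^*(\zeta^4)$. Equations (12) and (13) give
$$\Delta_j(x)\le\frac1{2q^2}\ \text{ for all }j,\qquad\sum_j\Delta_j(x)\ge-\frac1{2q^2}.$$
Hence $\|\Delta(x)\|\le1/2$, and $Ax=b$.

We can thus decide the formula by running a $(1+\varepsilon)$-approximation algorithm on the $N^2+1$ nets and checking each output against $Ax=b$. Since $\log(1/\varepsilon)=\Theta(q)$, the running time in Theorem 5 would give total time $2^{o(q^3)}=2^{o(N)}$. This contradicts ETH. ∎
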